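# A Convex Program Decides Which Features Cross-Entropy Keeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Which features does a softmax model keep when it has fewer dimensions than features? A recent account ranks them by commonness times usefulness, using a quadratic surrogate whose distortion grows exponentially with the logit scale. We solve the problem for cross-entropy itself, at large width and any fixed logit scale. For independent super-Gaussian features, including Gaussian and spike-and-slab features, every local minimum of a width-$k$ linear bottleneck attains the value $\mathcal V_k$ of an explicit convex program up to $O(k^{-1/2}\mathcal V_{k/2})$. The bound is uniform in the vocabulary, the token frequencies, the number of features and the spectrum. When features act on disjoint token groups, the program predicts the probe $R^2$ of each feature. Commonness times usefulness decides which features receive a dedicated direction, a larger score decides which are represented at all, and the features in between are held in superposition.

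## 1. Introduction

Linear probes recover only some of the features that matter to a language model, and frequency in the training data is one predictor of which [2]. Lee [1] sought the selection rule in the objective. For a student that passes a feature dictionary through a linear bottleneck of width $k$, that work compares cross-entropy with low-rank approximation of a whitened feature-to-logit operator $T$. The surrogate keeps the top $k$ singular directions of $T$. In orthogonal coordinates, it keeps the $k$ features with the largest commonness-times-usefulness score $d_r$.

This leaves the behavior of cross-entropy undetermined outside a perturbative regime. The comparison loses a factor exponential in the logit bound, its subspace guarantee needs a spectral gap, and it concerns only global minimizers. The surrogate also never gains from sharing a direction among orthogonal features, although superposition is central to current accounts of representation [3]. What does cross-entropy select when logit effects are not small, and do different local minima agree?

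We answer both questions with one convex program. It replaces squared error by a loss $\mathcal E$ built from the cumulant generating functions of the features. It also replaces the retained subspace by an operator $\Pi$ with fractional eigenvalues:

$$\mathcal V_k=\min_{N,\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le k}\ \mathcal E(N)+\tfrac12\langle N(\Pi^\dagger-I),N\rangle .$$

For independent super-Gaussian features, every local minimum of the true risk has excess loss $\mathcal V_k+O(k^{-1/2}\mathcal V_{k/2})$. For power-law spectra, the exponential distortion thus becomes $1+O(k^{-1/2})$.

When features act on disjoint token groups, the program has a scalar solution. Each feature has two scores $d_r\le\chi_r$, and the width sets a price $\lambda^\star$. A feature is fully readable if $d_r\ge\lambda^\star$, dropped if $\chi_r\le\lambda^\star$, and otherwise partly readable with an explicit $R^2$. For signed Poisson counts with logit effect $\gamma$, the ratio $\chi_r/d_r$ equals $(\sinh\gamma/\gamma)^2$. A strong feature can therefore survive while one with a much larger product score is discarded.

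The proof has two new ingredients. First, the softmax Hessian is nearly separable on every matrix whose energy is spread over many singular directions. Second, at a local minimum the retained singular values nearly dominate those of the gradient. This yields a dual certificate for the convex program.

Both ingredients hold for all independent features with controlled tails. Section 4 applies them to indicator features and shows that the super-Gaussian hypothesis cannot be removed from the main theorem. Appendix A discusses earlier work, in particular the three-phase picture found by Scherlis et al. [4] in a quadratic toy model.

## 2. Mathematical setup

Let $X$ be a context and $Y\in[n]$ the next token, with $\pi_y=\Pr(Y=y)>0$. The dictionary is $\phi(X)=\phi_0+A\xi$, where $A$ is invertible and the features $\xi_1,\dots,\xi_m$ are independent with mean zero and variance one. We assume a common envelope $\mathbb Ee^{t|\xi_r|}\le\mathsf m(t)<\infty$ for all $t>0$, and set

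$$\psi_r(t):=\log\mathbb Ee^{t\xi_r}.$$

We call the features **super-Gaussian** if $\psi_r''\ge1$ everywhere. This holds for Gaussian scale mixtures, including spike-and-slab features, since tilting favors the larger variances. It also holds for signed Poisson counts of rate $p$, for which $\psi_r(t)=p(\cosh(t/\sqrt p)-1)$.

A width-$k$ student has hidden state $h=W\xi\in\mathbb R^k$ and predicts $q=\operatorname{softmax}(Uh+b)$. The parameters are unconstrained. They absorb $A$ and $\phi_0$, so nothing below depends on the dictionary basis. If $P$ projects onto the row space of $W$, the best linear probe for $\xi_r$ has $R^2$ equal to

$$\rho_r:=P_{rr}.$$

The law of $Y$ given $X$ is arbitrary, subject to one condition. Population cross-entropy over all affine logits must have a minimizer whose coefficient matrix $T\in\mathbb R^{n\times m}$ has rows of Euclidean norm $|T_y|\le B$. For an affine teacher, $T$ is the whitened operator of [1] for the centered dictionary, up to a rotation. We write $\mathcal L$ for the student's risk minus this full-width minimum.

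A **second-order point** is a triple $(U,W,b)$ at which $\mathcal L$ has zero gradient and positive semidefinite Hessian. Every local minimum is one.

Tokens are weighted by frequency throughout:

$$\langle M,N\rangle:=\sum_y\pi_y\langle M_y,N_y\rangle,\qquad M^*N:=\sum_y\pi_yM_yN_y^\top .$$

Matrix gradients refer to this inner product. The quantities $\|M\|_{\rm F}$, $\|M\|_{\rm op}$ and $s_i(M)$ are those of $\operatorname{Diag}(\pi)^{1/2}M$, and $\|\cdot\|_\pi$ is the norm of $L_2(\pi)$. A matrix is *centered* if its mean row $\bar M=\sum_y\pi_yM_y$ vanishes.

Adding a common row does not change the softmax. For a student, let $M$ be the centered version of $UW$, let $M^+:=M+\mathbf 1\bar T^\top$, and let $G:=-\nabla_M\mathcal L$. Finally, define

$$\Psi(N):=\sum_{y,r}\pi_y\psi_r(N_{yr}),\qquad \mathcal E(N):=\Psi(N)-\Psi(T)-\langle\nabla\Psi(T),N-T\rangle .$$

The constants $C$ and $k_0$, and those implicit in $\lesssim$ and in the word "bounded", depend only on $B$ and $\mathsf m$.

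## 3. Convex theory of the bottleneck

**Theorem 3.1 (Reduction at any logit scale).** *At every stationary point of the width-$k$ risk,*

$$|\mathcal L-\mathcal E(M^+)|\le C\|G\|_{\rm op}\sqrt{\mathcal L},\qquad \|G+\nabla\mathcal E(M^+)\|_{\rm F}\le C\|G\|_{\rm op}.$$

The proof is in Appendix C. The error involves only the largest singular value of the gradient, whereas the loss accumulates over all of them.

For real $k\ge0$, let $\mathcal V_k$ be the minimum of

$$J(N,\Pi):=\mathcal E(N)+\tfrac12\langle N\Pi^\dagger,N\rangle-\tfrac12\|N\|_{\rm F}^2\tag{1}$$

over $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le k$, and over $N$ with rows in the range of $\Pi$. For super-Gaussian features $\Psi-\frac12\|\cdot\|_{\rm F}^2$ is convex. The matrix-fractional term is jointly convex, so (1) is a convex program.

**Theorem 3.2 (Width-$k$ solution).** *Suppose the features are super-Gaussian and $k\ge k_0$. Then every second-order point satisfies*

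$$|\mathcal L-\mathcal V_k|\le\frac{C}{\sqrt k}\,\mathcal V_{k/2}.$$

*If $\operatorname{rank}T\le k-C\sqrt k$, then every second-order point has $\mathcal L=0$.*

The proof is in Appendix E. There we also check that, for integer $k$,

$$\tfrac12E_k\le\mathcal V_k\le CE_k,\qquad E_k:=\sum_{i>k}s_i(T)^2,\tag{2}$$

with equality on the left for Gaussian features. Hence $\mathcal L/\mathcal V_k\to1$ whenever $E_{k/2}=O(E_k)$. For Gaussian features, Lee's spectral formula is therefore asymptotically exact at every fixed logit scale and every local minimum, once tokens are weighted by frequency. For sparse features, a different operator takes the place of $T$.

**Theorem 3.3 (Effective operator).** *Under the same hypotheses, let $(N^\star,\Pi^\star)$ minimize (1). The matrix*

$$\widetilde T:=N^\star+\nabla\Psi(T)-\nabla\Psi(N^\star)$$

*does not depend on the minimizer, and every second-order point satisfies*

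$$\|M^+-\widetilde T\|_{\rm F}^2\le\sum_{i>k}s_i(\widetilde T)^2+\frac C{\sqrt k}\mathcal V_{k/2}.$$

Since $M^+$ has rank at most $k+1$, all local minima are near-optimal low-rank approximations of one matrix. The proof is in Appendix E.

To pass to named features, define the product score and the **entry score**

$$d_r:=\sum_y\pi_yT_{yr}^2,\qquad \chi_r:=\sum_y\pi_y\,\psi_r'(T_{yr})^2 .$$

For super-Gaussian features and $\rho\in[0,1]$, let $t_{yr}(\rho)$ be the unique solution of

$$\psi_r'(\rho t)+(1-\rho)t=\psi_r'(T_{yr}),\tag{3}$$

and put $\Lambda_r(\rho):=\sum_y\pi_yt_{yr}(\rho)^2$. Thus $\Lambda_r(0)=\chi_r$ and $\Lambda_r(1)=d_r$.

**Theorem 3.4 (Readability law).** *Suppose the features are super-Gaussian, $k_0\le k<m$, and the columns of $T$ are nonzero with disjoint supports. Suppose also that, for some $\eta>0$, the nonzero entries satisfy $|T_{yr}|\ge\eta$, and $\psi_r''(z)\ge1+\eta z^2$ for $|z|\le B$. Then each $\Lambda_r$ is strictly decreasing. Choose $\lambda^\star>0$ so that the numbers*

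$$\rho_r^\star:=\begin{cases}1,&\lambda^\star\le d_r,\\ \Lambda_r^{-1}(\lambda^\star),&d_r<\lambda^\star<\chi_r,\\ 0,&\chi_r\le\lambda^\star\end{cases}$$

*sum to $k$. Then every second-order point satisfies*

$$\sum_r(\rho_r-\rho_r^\star)^4\le C_\eta\,\frac{\mathcal V_{k/2}}{\lambda^\star\sqrt k}.$$

The proof is in Appendix F. The price exceeds the $(k+1)$-st largest product score. So if $d_r\asymp r^{-a}$ with $a>1$, the right side is $O(\sqrt k)$ by (2). The formula then gives the probe $R^2$ of all but $O(\sqrt k)$ features to any fixed accuracy.

For example, let a signed Poisson count of rate $p$ shift the logits of a token group of mass $\omega$ by $\gamma$ per event. Then $d=p\omega\gamma^2$ and $\chi=p\omega\sinh^2\gamma$. In the middle phase,

$$\sinh(\rho^\star u)+(1-\rho^\star)u=\sinh\gamma,\qquad u=\gamma\sqrt{\lambda^\star/d}.$$

A feature with $\gamma=0.5$ and $d=0.9\lambda^\star$ is dropped. A feature with $\gamma=3$ and $d=0.25\lambda^\star$ has $\rho^\star\approx0.43$. As $\gamma\to\infty$ with $d/\lambda^\star$ fixed, the formula becomes the square-root law $\rho^\star=\min\{1,\sqrt{d/\lambda^\star}\}$.

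## 4. Beyond super-Gaussian features

Indicator features are not super-Gaussian. The two scores still give necessary conditions for being dedicated or dropped, and these conditions do not require disjoint supports.

**Theorem 4.1 (Two thresholds for general independent features).** *For each $\eta\in(0,1)$ there is $\delta=\delta(\eta,B,\mathsf m)\in(0,\frac14]$ with the following property. At every second-order point with $\mathcal L>0$, there is $\lambda>0$ such that all but $\sqrt k/\delta^2$ features satisfy:*

1. *if $\rho_r\ge1-\delta$, then $d_r\ge(1-\eta)\lambda$;*
2. *if $\rho_r\le\delta$ and $\chi_r\ge\eta\,\pi\{y:T_{yr}\ne0\}$, then $\chi_r\le(1+\eta)\lambda$.*

**Corollary 4.2 (Indicators are forced into superposition).** *Take $2k$ tokens and $2k$ independent indicators of prevalence $p$, each raising the logit of its own token by $\gamma>0$. Suppose*

$$\theta:=\frac{e^\gamma-1}{\gamma(1-p+pe^\gamma)}>1,$$

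*which holds for $p<\frac12$ and all small $\gamma$. Let $\pi$ take two values in ratio $\theta$, each on $k$ tokens. There is $\delta=\delta(p,\gamma)>0$ such that, for large $k$, every second-order point has at least $k/2$ features with $\delta<\rho_r<1-\delta$.*

Here the product scores have a strict gap at rank $k$ and the logits can be arbitrarily small, yet no local minimum selects a list of $k$ features. Dense binary features behave in the opposite way.

**Proposition 4.3 (Dense features lock in).** *For $\gamma\ge2$ and $k\ge2$, there is a teacher on $2k$ uniform $\pm1$ features, with $B=\gamma$, that has two second-order points whose excess risks are positive, independent of $k$, and in ratio $\gamma^2/2$.*

Thus the agreement between second-order points in Theorem 3.2 fails for general independent features. The proofs for this section are in Appendix G.

## 5. Conclusion

For independent super-Gaussian features, the nonconvex cross-entropy bottleneck is asymptotically a convex program. Gaussian features obey the spectral rule. For sparse features the product score marks only the boundary of full readability, and a band of superposition lies below it.

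The theory concerns population risk and encoders that are linear in the dictionary. It does not address training time or dependent features. The constants deteriorate rapidly with $B$ and with the rarity of the features, so the results are asymptotic in $k$ with these held fixed. For one-sided features we obtain the necessary conditions of Theorem 4.1 but not the optimal loss.

## Impact Statement

This work is mathematical. It may help in interpreting probes, since it shows that a low $R^2$ can be optimal for a feature that a model uses.

## A. Extended related work

**Selection under a bottleneck.** The problem and the product score come from [1]. Our student differs in having a trainable output bias. Huang et al. [5] obtain a related frequency-weighted ranking for mixtures of tasks, and the rank limitation of softmax models was identified in [6]. The loss $\mathcal E$ is an exponential-family PCA loss [7], with the family generated by the features. Concentration of the partition function under isotropy appears in [8]. Theorem 3.1 does not require that concentration.

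**Superposition.** The closest predecessor of Theorem 3.4 is Scherlis et al. [4]. They find the global optimum of a squared-loss model with quadratic activations. The dedicated, shared and ignored phases, and their description by a common marginal price, are theirs. Large-system analyses of the ReLU model of [3] use a symmetric ansatz [9] or a random-projection approximation [10].

**Convex relaxations.** Program (1) applies the spectral $k$-support norm [11], equivalently the matrix perspective relaxation [12], to the quadratic part of $\mathcal E$. The relaxation technique is known. Our contribution is its asymptotic tightness for cross-entropy.

**Low-rank landscapes.** Squared loss has no spurious local minima [13]. For general strongly convex losses in the semidefinite setting, Zhang's guarantee [14] needs a search rank exceeding the true rank by a factor quadratic in the condition number. Theorem 3.2 needs an additive $O(\sqrt k)$, and also covers teachers of rank far above $k$. The case $j=1$ of (6) below is of the type proved in [15]. Comparing all local optima with a convex relaxation by averaging second variations is in the spirit of [16].

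**Position of this work.** We know of no earlier result that determines the loss of a softmax bottleneck to leading order for general teachers at non-small logits, or that derives probe accuracies under superposition at all of its local minima.

## B. Preliminary lemmas

Below, $\|\cdot\|_j$ is the $L_j$ norm under the law of $\xi$. Only finitely many fixed exponents $j$ are used.

**Lemma B.1 (Moments).** *For bounded $t$ and $v$,*

$$|\psi_r'(t)|+|\psi_r''(t)-1|\lesssim|t|,\qquad\psi_r''(t)\gtrsim1,\qquad1\le\mathbb Ee^{\langle v,\xi\rangle}\lesssim1.$$

*Every affine $f(\xi)$ satisfies $\|f\|_j\lesssim\|f\|_2$. If $w>0$ and $\mathbb Ew^{-1}\lesssim1$, then $\mathbb E[w|f|^i]\gtrsim\|f\|_2^i$ for $i=1,2$.*

*Proof.* The derivatives of $\psi_r$ are cumulants of a tilted law, and the envelope bounds them on bounded intervals. Taylor expansion at zero gives the first estimate and $0\le\psi_r(t)\lesssim t^2$. Summing over $r$ gives the exponential bound, which implies the moment comparison.

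Paley–Zygmund now gives $\Pr(|f|\ge\|f\|_2/2)\gtrsim1$. Cauchy–Schwarz gives $\mathbb E[w|f|^i]\ge(\mathbb E|f|^{i/2})^2/\mathbb Ew^{-1}$, proving the last claim. Taking $w=e^{t\xi_r-\psi_r(t)}$ and $f=\xi_r-\psi_r'(t)$ shows $\psi_r''(t)\gtrsim1$. □

Write a softmax model with coefficient matrix $M$ as

$$q(y\mid\xi)=\pi_yw_y,\qquad w_y=e^{f_y}/Z,\qquad f_y=\beta_y+\langle M_y,\xi\rangle,\qquad Z=\sum_y\pi_ye^{f_y},$$

and let $Q$ be the resulting law of $(\xi,Y)$. The model is *calibrated* if $\mathbb Ew_y=1$ for every $y$, which is stationarity in the bias.

Let $w^\star$ belong to the full-width minimizer. Its first-order conditions say that it matches the data moments $\mathbb E[\mathbf 1_{Y=y}(1,\xi)]$. The risk depends on the labels only through these moments, so we may assume that this model generates them.

**Lemma B.2 (Calibrated models).** *Let a calibrated model have bounded rows, and normalize $\sum_y\pi_ye^{\beta_y}=1$. Then $|\beta_y|$, $\mathbb EZ^{\pm j}$ and $\mathbb Ew_y^{\pm j}$ are bounded. For affine functions $g_y$ with $\sum_y\pi_yg_y=0$,*

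$$\mathbb E\operatorname{Var}_q(g_Y)\gtrsim\sum_y\pi_y\|g_y\|_2^2.\tag{4}$$

*Proof.* The variable $Z$ is a convex combination of the $e^{\langle M_y,\xi\rangle}$, so Jensen bounds $\mathbb EZ^{\pm j}$. Hölder then bounds the positive and negative moments of $e^{\langle M_y,\xi\rangle}/Z$. Its mean is $e^{-\beta_y}$, which proves the first claims. For (4), write

$$\operatorname{Var}_q(g_Y)=\tfrac12\sum_{y,y'}\pi_y\pi_{y'}w_yw_{y'}(g_y-g_{y'})^2$$

and apply Lemma B.1 with weight $w_yw_{y'}$. □

**Lemma B.3 (Stationary points are bounded).** *At every stationary point, $M$ and $M^+$ have bounded rows.*

*Proof.* Let $\mathcal A$ be the space of affine functions of $W\xi$. By convexity, $(f_y)$ minimizes the risk over $\mathcal A^n$. Put $g_y=-\log w_y$. Comparison with $f=0$ gives $\sum_y\pi_y\mathbb E[w_y^\star g_y]\le0$.

Calibration gives $\mathbb E(g_y)_-^2\le2\mathbb Ew_y=2$, and Lemma B.2 applies to $w^\star$. Hence some token $y_0$ has $\mathbb E[w_{y_0}^\star(g_{y_0})_+]\lesssim1$. Subtract $f_{y_0}$ from every $f_y$. Then $g_{y_0}=\log Z$ and $\mathbb EZ^{-1}=1$. Cauchy–Schwarz gives $\mathbb E(\log Z)_+^{1/2}\lesssim1$, so $\Pr(Z>L)\lesssim(\log L)^{-1/2}$ for $L>1$.

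Hold $Z$ fixed. Stationarity says that $f_y$ minimizes the convex functional $\mathbb E[e^f/Z-w_y^\star f]$ on $\mathcal A$, whose value at zero is $1$. On the event $Z\le L$,

$$e^f/Z\ge f_+^2/(2L)\ge2w_y^\star f_+-2L(w_y^\star)^2.$$

By Lemma B.1 and Hölder,

$$\begin{aligned}1&\ge\mathbb E[w_y^\star|f_y|]-2\mathbb E[\mathbf 1_{Z>L}w_y^\star|f_y|]-CL\\&\ge\big(C^{-1}-C\Pr(Z>L)^{1/4}\big)\|f_y\|_2-CL.\end{aligned}$$

A large constant $L$ gives $\|f_y\|_2\lesssim1$. Thus all row differences are bounded. □

## C. Reduction from cross-entropy to the separable loss

Set $\Phi(v):=e^{\langle v,\xi\rangle}/\mathbb Ee^{\langle v,\xi\rangle}$, and let $\partial_u$ denote differentiation in $v$ along $u$.

**Lemma C.1 (Cancellation across tokens).** *If $M$ has bounded rows, then for all $\Delta,\Gamma\in\mathbb R^{n\times m}$ and $\zeta\in\mathbb R^n$,*

$$\Big\|\sum_y\pi_y\,\partial_{\Delta_y}(\zeta_y+\partial_{\Gamma_y})\Phi(M_y)\Big\|_2\lesssim\|\Delta\|_{\rm op}\big(\|\zeta\|_\pi+\|\Gamma\|_{\rm F}\big).$$

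*Proof.* Let $\mathbb E_r$ average over $\xi_r$. Using the orthogonal Hoeffding decomposition $F=\sum_{S\subseteq[m]}F_S$ [17], define the Hilbert norm

$$\|F\|_{\mathbb D}^2:=\sum_S(1+|S|)\|F_S\|_2^2=\|F\|_2^2+\sum_r\|F-\mathbb E_rF\|_2^2.$$

Then $\|\xi_r\mathbb E_rF\|_{\mathbb D}^2\le2\|F\|_{\mathbb D}^2$. If $\mathbb E_rX_r=0$ for every $r$, Cauchy–Schwarz gives the product-space analogue of the divergence bound of Malliavin calculus:

$$\Big\|\sum_rX_r\Big\|_2^2=\sum_S\Big\|\sum_{r\in S}(X_r)_S\Big\|_2^2\le\sum_r\|X_r\|_{\mathbb D}^2.\tag{5}$$

We first bound the derivatives of $\Phi$. For bounded $z\in\mathbb C^m$, independence gives

$$\|e^{\langle z,\xi\rangle}\|_{\mathbb D}^2\le\mathbb Ee^{2\langle\Re z,\xi\rangle}\Big(1+\sum_r\mathbb E|e^{z_r\xi_r}-1|^2\Big)\lesssim1,$$

since each summand is $\lesssim|z_r|^2$. By Cauchy's estimates and the quotient rule, the derivatives of $\Phi$ of order at most three, along unit vectors and at bounded real points, are bounded in $\mathbb D$.

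Let $F_y=(\zeta_y+\partial_{\Gamma_y})\Phi$, and let $v^r$ denote $v$ with coordinate $r$ set to zero. Since $\mathbb E_r\Phi(v)=\Phi(v^r)$, we have $\mathbb E_r\partial_{e_r}F_y=0$. On the hyperplane $v_r=0$ we have $\partial_{e_r}\Phi=\xi_r\Phi$, so

$$\xi_r\mathbb E_rF_y(v)=\big[\partial_{e_r}(\zeta_y+\partial_{\Gamma_y^r})\Phi\big](v^r).$$

The remainder $R_{yr}:=\partial_{e_r}F_y(M_y)-\xi_r\mathbb E_rF_y(M_y)$ therefore satisfies

$$\|R_{yr}\|_{\mathbb D}\lesssim|M_{yr}|(|\zeta_y|+|\Gamma_y|)+|\Gamma_{yr}|.$$

Apply (5) to $X_r=\sum_y\pi_y\Delta_{yr}\partial_{e_r}F_y(M_y)$, splitting each term into its main part and remainder. The main parts contribute at most a constant times

$$\sum_r\Big\|\sum_y\pi_y\Delta_{yr}F_y(M_y)\Big\|_{\mathbb D}^2\le\|\Delta\|_{\rm op}^2\sum_y\pi_y\|F_y(M_y)\|_{\mathbb D}^2,$$

as one sees in an orthonormal basis of $\mathbb D$. Each column of $\Delta$ has $\pi$-norm at most $\|\Delta\|_{\rm op}$, so the remainders contribute at most a constant times $\|\Delta\|_{\rm op}^2\sum_{y,r}\pi_y\|R_{yr}\|_{\mathbb D}^2$. Both sums over $y$ are $\lesssim\|\zeta\|_\pi^2+\|\Gamma\|_{\rm F}^2$. □

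Next we eliminate the bias. Define

$$\mathcal F(M):=\min_\beta\Big(\mathbb E\log Z-\sum_y\pi_y\beta_y\Big).$$

On centered $\beta$ the objective is coercive with positive definite Hessian. Its minimizer is therefore smooth in $M$, and it is the calibrating bias. The function $\mathcal F$ is convex and is unchanged by adding a common row. For calibrated models,

$$\mathcal L=\mathcal F(M)-\mathcal F(T)-\langle\nabla\mathcal F(T),M-T\rangle,\qquad G=\nabla\mathcal F(T)-\nabla\mathcal F(M).$$

The Hessian is the Schur complement

$$\nabla^2\mathcal F(M)[\Delta,\Delta]=\min_{b\in\mathbb R^n}\mathbb E\operatorname{Var}_q\big(\langle\Delta_Y,\xi\rangle-b_Y\big).$$

By (4), this is $\gtrsim\|\Delta\|_{\rm F}^2$ when $\Delta$ is centered and $M$ has bounded rows.

**Proposition C.2 (Hessian comparison).** *If $M$ has bounded rows, then*

$$\big|(\nabla^2\mathcal F-\nabla^2\Psi)(M)[\Delta,\Gamma]\big|\lesssim\|\Delta\|_{\rm op}\|\Gamma\|_{\rm F}.$$

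*Proof.* Let $g_\Gamma(\xi,y)=\sum_r\Gamma_{yr}(\xi_r-\psi_r'(M_{yr}))$. Let $a(\xi)+b_y$, with $b$ centered, be its $L_2(Q)$ projection onto sums of a function of $\xi$ and a function of $y$. The Schur complement formula gives

$$\nabla^2\mathcal F[\Delta,\Gamma]=\mathbb E_Q[g_\Delta(g_\Gamma-a-b)].$$

We have $\mathbb E\operatorname{Var}_q(b_Y)\le\mathbb E_Q(a+b)^2\le\mathbb E_Qg_\Gamma^2\lesssim\|\Gamma\|_{\rm F}^2$, so $\|b\|_\pi\lesssim\|\Gamma\|_{\rm F}$ by (4). Also $a=\sum_y\pi_yw_y(g_\Gamma(\cdot,y)-b_y)$, so Minkowski and Hölder give $\|a\|_4\lesssim\|\Gamma\|_{\rm F}$.

Normalize as in Lemma B.2, so that $w_y=\alpha_y\Phi(M_y)/Z$ with $\alpha_y\lesssim1$. At $M_y$,

$$\Phi g_\Delta=\partial_{\Delta_y}\Phi,\qquad\Phi g_\Delta g_\Gamma=\partial_{\Delta_y}\partial_{\Gamma_y}\Phi+\Phi\sum_r\psi_r''(M_{yr})\Delta_{yr}\Gamma_{yr}.$$

By calibration, the last sum contributes exactly $\nabla^2\Psi[\Delta,\Gamma]$. The difference of Hessians is therefore

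$$\mathbb E\Big[\frac1Z\sum_y\pi_y\alpha_y\partial_{\Delta_y}(\partial_{\Gamma_y}-b_y)\Phi(M_y)\Big]-\mathbb E\Big[\frac aZ\sum_y\pi_y\alpha_y\partial_{\Delta_y}\Phi(M_y)\Big].$$

Apply Cauchy–Schwarz and Lemma C.1, using $\|1/Z\|_2\lesssim1$ and $\|a/Z\|_2\lesssim\|\Gamma\|_{\rm F}$. □

*Proof of Theorem 3.1.* The matrix $\Delta=T-M^+$ is centered, and the segment from $M^+$ to $T$ has bounded rows by Lemma B.3. Taylor's formula gives

$$\|\Delta\|_{\rm F}^2\lesssim\mathcal L,\qquad|\mathcal L-\mathcal E(M^+)|\lesssim\|\Delta\|_{\rm op}\|\Delta\|_{\rm F}.$$

Let $H$ and $K$ be the averages of $\nabla^2\mathcal F$ and $\nabla^2\Psi$ over the segment. Then $G=H\Delta$ and $-\nabla\mathcal E(M^+)=K\Delta$. Proposition C.2 gives $\|(H-K)\Gamma\|_{\rm F}\lesssim\|\Gamma\|_{\rm op}$ for every $\Gamma$. Both claims will follow from $\|\Delta\|_{\rm op}\lesssim\|G\|_{\rm op}$.

The operator $K$ acts entrywise. By Lemma B.1, $K^{-1}$ multiplies entry $(y,r)$ by $1+\kappa_{yr}$, where $\sum_r\kappa_{yr}^2\lesssim1$. For a unit vector $v$,

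$$\sum_y\pi_y\Big(\sum_r\kappa_{yr}G_{yr}v_r\Big)^2\lesssim\sum_rv_r^2\sum_y\pi_yG_{yr}^2\le\|G\|_{\rm op}^2.$$

Thus $\Gamma=K^{-1}G$ satisfies $\|\Gamma\|_{\rm op}\lesssim\|G\|_{\rm op}$, and so does its centered version $\Gamma_0$. Since $H$ annihilates matrices with constant rows, $H(\Delta-\Gamma_0)=(K-H)\Gamma$. As $H$ is bounded below on centered matrices, $\|\Delta-\Gamma_0\|_{\rm F}\lesssim\|G\|_{\rm op}$. The triangle inequality completes the proof. □

## D. The price of a dimension

**Proposition D.1.** *At every second-order point, $(M^+)^*G=0$, and there are $\lambda\ge0$ and $S\succeq0$ such that*

$$M^*M\succeq\lambda P-S,\qquad G^*G\preceq\lambda(I-P)+S,\qquad\operatorname{tr}S\lesssim\lambda\sqrt k,\qquad\|G\|_{\rm op}^2\lesssim\lambda.$$

*If $\mathcal L>0$, then $\lambda>0$ and $\operatorname{tr}P=k$. Otherwise $\lambda=0$.*

*Proof.* If $\mathcal L=0$, then $G=0$, and we take $\lambda=0$ and $S=0$. Assume $\mathcal L>0$, so that $G\ne0$.

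Translating all rows of $U$ is a symmetry of the risk, so we may assume $M=UW$. Stationarity gives $GW^\top=0$ and $U^*G=0$. The rows $G_y=\mathbb E[(w_y^\star-w_y)\xi]$ have $\pi$-mean zero, so $(M^+)^*G=0$. With $\dot M=\dot UW+U\dot W$, the second variation is

$$\mathcal H=\mathbb E\operatorname{Var}_q\big(\langle\dot M_Y,\xi\rangle+\dot b_Y\big)-2\langle G,\dot U\dot W\rangle.$$

We take $\dot b=0$ throughout this proof.

Suppose $\operatorname{rank}M<k$. Then some unit vector $\zeta$ has $U\zeta=0$ or $W^\top\zeta=0$. Take $\dot U=ta\zeta^\top$ and $\dot W=t^{-1}\zeta v^\top$, and let $t\to0$ or $t\to\infty$, respectively. This gives $\langle G,av^\top\rangle\le0$ for all $a,v$, a contradiction. Hence $\operatorname{rank}M=k$.

Write the weighted singular value decompositions $M=\sum_i\sigma_iu_iv_i^\top$ and $G=\sum_l\tau_lu_l'v_l'^\top$, with decreasing singular values. Since $GP=0$, we have $v_l'\perp v_i$. After a change of hidden basis, $U$ has columns $\sigma_iu_i$ and $W$ has rows $v_i^\top$. We claim that

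$$\tau_j\le(1+C/\sqrt j)\,\sigma_{k+1-j},\qquad1\le j\le k.\tag{6}$$

Assume $\tau_j>0$. For $i>k-j$ and $l\le j$, take $\dot U=u_l'e_i^\top$ and $\dot W=\sigma_i^{-1}e_iv_l'^\top$. Bounding the variance by the second moment gives

$$2\tau_l/\sigma_i\le\sum_y\pi_y\mathbb E\big[w_y\langle u_l'(y)v_i+u_i(y)v_l',\xi\rangle^2\big].$$

Sum over these $j^2$ pairs. The right side becomes $\sum_y\pi_y\mathbb E[w_y\xi^\top A_y\xi]$ with $A_y\succeq0$. Put $\ell_y=\sum_{l\le j}u_l'(y)^2+\sum_{i>k-j}u_i(y)^2$. Then

$$\operatorname{tr}A_y=j\ell_y,\qquad A_y\preceq2\ell_yI,\qquad\sum_y\pi_y\ell_y=2j.$$

Independence gives $\operatorname{Var}(\xi^\top A_y\xi)\lesssim\operatorname{tr}A_y^2\le2j\ell_y^2$. Since $\mathbb Ew_y=1$ and $\|w_y\|_2\lesssim1$ by Lemmas B.2 and B.3,

$$\mathbb E[w_y\xi^\top A_y\xi]\le(j+C\sqrt j)\ell_y.$$

Thus $2j^2\tau_j/\sigma_{k+1-j}\le2j(j+C\sqrt j)$, which is (6).

Let $\lambda$ be the $k$-th largest element of the combined list of the $\sigma_i^2$ and $\tau_l^2$. Then $\lambda\ge\sigma_k^2>0$, and $\tau_1^2\lesssim\lambda$ by (6). The two matrix inequalities hold with

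$$S=\sum_{i\le k}(\lambda-\sigma_i^2)_+v_iv_i^\top+\sum_l(\tau_l^2-\lambda)_+v_l'v_l'^\top.$$

For some $j_0$, the top $k$ elements of the list are the first $j_0$ of the $\tau_l^2$ and the first $k-j_0$ of the $\sigma_i^2$. By (6),

$$\operatorname{tr}S=\sum_{j\le j_0}(\tau_j^2-\sigma_{k+1-j}^2)\lesssim\tau_1^2\sum_{j\le k}j^{-1/2}\lesssim\lambda\sqrt k.\qquad\square$$

*Remark D.2 (Interpretation).* Exchanging one retained direction for one discarded direction may face a large curvature barrier. Averaged over many exchanges, the barrier disappears, because conditioning on a token changes the variance of the features appreciably in only a few directions.

## E. Solution of the width-$k$ problem

Completing the square gives, for any matrix $\Theta$,

$$\min_N\Big(\tfrac12\langle N\Pi^\dagger,N\rangle-\langle\Theta,N\rangle\Big)=-\tfrac12\operatorname{tr}(\Pi\,\Theta^*\Theta).\tag{7}$$

For integer $k$, Ky Fan's principle shows that the minimum of (7) over feasible $\Pi$ is $-\frac12\sum_{i\le k}s_i(\Theta)^2$.

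For super-Gaussian features, $J(N,\Pi)\ge\mathcal E(N)\ge\frac12\|N-T\|_{\rm F}^2$, so the minimum in (1) is attained. The second inequality is an equality for Gaussian features. Inserting it in (1) and using (7) gives the left side of (2). For the right side, take $\Pi$ to be a top-$k$ right singular projector of $T$, and $N=T\Pi$.

Let $P^+$ project onto the span of the rows of $W$ and $\bar T$. Then $P^+\succeq P$, $\operatorname{tr}(P^+-P)\le1$, and $J(M^+,P^+)=\mathcal E(M^+)$.

*Proof of Theorem 3.2.* Let $(N,\Pi)$ be optimal for a real budget $k'\le k$. Put $\widehat G=-\nabla\mathcal E(M^+)$ and $\varepsilon=\langle\widehat G-G,N-M^+\rangle$. Since $\mathcal E$ is $1$-strongly convex and $\langle G,M^+\rangle=0$,

$$\mathcal V_{k'}\ge\mathcal E(M^+)-\varepsilon+\tfrac12\|M^+\|_{\rm F}^2-\langle M^++G,N\rangle+\tfrac12\langle N\Pi^\dagger,N\rangle.$$

Apply (7), using $(M^+)^*G=0$ and $(M^+)^*M^+\succeq M^*M$. Proposition D.1 then gives

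$$\begin{aligned}\mathcal V_{k'}-\mathcal E(M^+)+\varepsilon&\ge\tfrac12\operatorname{tr}\big((I-\Pi)M^*M\big)-\tfrac12\operatorname{tr}(\Pi G^*G)\\&\ge\tfrac\lambda2(k-k')-\tfrac12\operatorname{tr}S.\end{aligned}$$

Theorem 3.1 gives $\|\widehat G-G\|_{\rm F}\lesssim\sqrt\lambda$ and $|\mathcal L-\mathcal E(M^+)|\lesssim\sqrt{\lambda\mathcal L}$. Comparing both matrices with $T$ gives $\|N-M^+\|_{\rm F}\lesssim\sqrt{\mathcal V_{k'}}+\sqrt{\mathcal L}$. Therefore

$$\mathcal L+\tfrac\lambda2(k-k')\le\mathcal V_{k'}+C\big(\lambda\sqrt k+\sqrt{\lambda\mathcal L}+\sqrt{\lambda\mathcal V_{k'}}\big).\tag{8}$$

If $k-k'$ exceeds a large constant times $\sqrt k$, the arithmetic–geometric mean inequality absorbs the error terms and leaves

$$\mathcal L+\lambda(k-k')\lesssim\mathcal V_{k'}.$$

Taking $k'=\operatorname{rank}T$ proves the last claim of the theorem. Taking $k'=k/2$ gives $\mathcal L+\lambda k\lesssim\mathcal V_{k/2}$. Substituting this in (8) with $k'=k$ proves the upper bound on $\mathcal L$. It also shows

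$$|\mathcal L-\mathcal E(M^+)|\lesssim k^{-1/2}\mathcal V_{k/2},\qquad\mathcal E(M^+)\le\mathcal V_k+Ck^{-1/2}\mathcal V_{k/2}.\tag{9}$$

For the lower bound, $\mathcal E(M^+)=J(M^+,P^+)\ge\mathcal V_{k+1}$. The value of (1) is convex and nonnegative in its budget, so $\mathcal V_k-\mathcal V_{k+1}\le2\mathcal V_{k/2}/k$. □

*Proof of Theorem 3.3.* Let $\Omega=\Psi-\frac12\|\cdot\|_{\rm F}^2$, and let $D_\Omega\ge0$ be its Bregman divergence. Since $J-\Omega$ is convex, $(N^\star,\Pi^\star)$ remains optimal when $\Omega$ is replaced by its tangent at $N^\star$. Up to a constant, the resulting objective is that of (7) with $\Theta=\widetilde T$. Subtracting its optimal value from $\mathcal E(N)$ gives, for every $N$,

$$\mathcal E(N)-\mathcal V_k=D_\Omega(N,N^\star)+\tfrac12\Big(\|N-\widetilde T\|_{\rm F}^2-\sum_{i>k}s_i(\widetilde T)^2\Big).$$

Take $N=M^+$ and use (9).

Any other minimizer $(N',\Pi')$ must have $D_\Omega(N',N^\star)=0$. Then $N'$ minimizes $D_\Omega(\cdot,N^\star)$, so $\nabla\Omega(N')=\nabla\Omega(N^\star)$ and $\widetilde T$ is unchanged. □

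## F. Disjoint token groups and named features

*Proof of Theorem 3.4.* Define

$$\ell_r(\rho):=\sum_y\pi_y\min_t\Big[\psi_r(\rho t)-\psi_r(T_{yr})-\psi_r'(T_{yr})(\rho t-T_{yr})+\tfrac12\rho(1-\rho)t^2\Big].$$

The solution of (3) attains the minimum, and tokens with $T_{yr}=0$ contribute zero. Differentiating gives $\ell_r'=-\Lambda_r/2$.

We first compare $J$ with these functions. Consider a row $y$ with $T_{yr}\ne0$. In (1), discard the nonnegative terms $\psi_{r'}(N_{yr'})-N_{yr'}^2/2$ for $r'\ne r$. Cauchy–Schwarz gives $N_y^\top\Pi^\dagger N_y\ge N_{yr}^2/\Pi_{rr}$, with $N_{yr}=0$ if $\Pi_{rr}=0$. Zero rows of $T$ contribute nonnegatively. Substituting $N_{yr}=\Pi_{rr}t$, we obtain

$$J(N,\Pi)\ge\sum_r\ell_r(\Pi_{rr}),\tag{10}$$

and for diagonal $\Pi$ some $N$ attains equality.

Next we bound the curvature of $\ell_r$. When $T_{yr}\ne0$, the solution $t$ of (3) has the sign of $T_{yr}$, and

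$$\frac{t'}t=-\frac{\psi_r''(\rho t)-1}{\rho\psi_r''(\rho t)+1-\rho}\le0.$$

Hence $|t|\ge|T_{yr}|\ge\eta$, while (3) gives $|\rho t|\le|T_{yr}|\le B$. It follows that $(\log\Lambda_r)'\le-c_\eta\rho^2$ for some $c_\eta>0$. So $\Lambda_r$ is strictly decreasing, and $\lambda^\star$ exists by continuity.

By definition, $\Lambda_r(\rho_r^\star)\le\lambda^\star$ if $\rho_r^\star<1$, and $\Lambda_r(\rho_r^\star)\ge\lambda^\star$ if $\rho_r^\star>0$. Integrating twice gives, for all $x\in[0,1]$,

$$\ell_r(x)-\ell_r(\rho_r^\star)+\frac{\lambda^\star}2(x-\rho_r^\star)=\frac12\int_{\rho_r^\star}^x(\lambda^\star-\Lambda_r)\ge c_\eta'\lambda^\star(x-\rho_r^\star)^4.$$

Summing over $r$ and using (10) shows $\mathcal V_k=\sum_r\ell_r(\rho_r^\star)$ and $\mathcal V_{k/2}\ge\lambda^\star k/4$. Now sum with $x=P_{rr}^+$ and use (9):

$$c_\eta'\lambda^\star\sum_r(P_{rr}^+-\rho_r^\star)^4\le\mathcal E(M^+)-\mathcal V_k+\frac{\lambda^\star}2\lesssim\frac{\mathcal V_{k/2}}{\sqrt k}.$$

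Finally, $\sum_r(P_{rr}^+-\rho_r)^4\le1$. This is absorbed because $\mathcal V_{k/2}/(\lambda^\star\sqrt k)\ge\sqrt k/4$. □

## G. General independent features

*Proof of Theorem 4.1.* Take $\lambda$ and $S$ from Proposition D.1, and let $\widehat G_{yr}=\psi_r'(T_{yr})-\psi_r'(M_{yr}^+)$. Call $r$ exceptional if

$$S_{rr}>\delta\lambda,\qquad\text{or}\qquad\|(\widehat G-G)e_r\|_\pi^2>\delta\lambda,\qquad\text{or}\qquad P_{rr}^+-\rho_r>\delta.$$

By Theorem 3.1 and Proposition D.1, there are at most $C\sqrt k/\delta$ exceptional features. This is at most $\sqrt k/\delta^2$ for small $\delta$. Let $r$ be any other feature.

Suppose $\rho_r\ge1-\delta$. Then $\|M^+e_r\|_\pi^2\ge(1-2\delta)\lambda$ and $\|Ge_r\|_\pi^2\le2\delta\lambda$. Since $\psi_r''\gtrsim1$ on bounded intervals,

$$\|(T-M^+)e_r\|_\pi\lesssim\|\widehat Ge_r\|_\pi\lesssim\sqrt{\delta\lambda}.$$

Hence $\sqrt{d_r}\ge(1-C\sqrt\delta)\sqrt\lambda$.

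Suppose instead that $\rho_r\le\delta$. Then $|M_{yr}^+|\le|M_y^+|(P_{rr}^+)^{1/2}\lesssim\sqrt\delta$ for every $y$. Restrict to the tokens with $T_{yr}\ne0$, whose mass is at most $\chi_r/\eta$ by hypothesis. This gives

$$\sqrt{\chi_r}\le\|\widehat Ge_r\|_\pi+C\sqrt{\delta\chi_r/\eta}\le(1+C\sqrt\delta)\sqrt\lambda+C\sqrt{\delta\chi_r/\eta}.$$

Both conclusions follow for small $\delta$. □

*Proof of Corollary 4.2.* Here $T=\gamma\sqrt{p(1-p)}\,I$, and direct calculation gives $\chi_r=\theta^2d_r$. Thus $\min_r\chi_r=\theta\max_rd_r$. The centered teacher has rank $2k-1$, so $\mathcal L>0$ and $\sum_r\rho_r=\sum_r(1-\rho_r)=k$.

Choose $\eta\le\gamma^2p(1-p)$ in $(0,1)$ with $(1+\eta)/(1-\eta)<\theta$. By Theorem 4.1, one of the sets $\{r:\rho_r\ge1-\delta\}$ and $\{r:\rho_r\le\delta\}$ consists only of exceptional features. Each set has at most $k/(1-\delta)\le4k/3$ elements. At least $2k/3-\sqrt k/\delta^2$ features therefore belong to neither. □

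*Proof of Proposition 4.3.* Use tokens $(r,\epsilon)$ with $\epsilon=\pm1$, and teacher probabilities $\omega_re^{\epsilon\gamma\xi_r}/(2\cosh\gamma)$. Let the weights $\omega_r$ sum to one and take two values in ratio $\gamma^2/2$, each $k$ times.

Let $\mathcal I$ be either half of the features. Take $h=(\xi_i)_{i\in\mathcal I}$ and $U_{(i,\epsilon),i}=\epsilon\gamma$, with all other entries of $U$ zero. Choose the biases so that $q$ equals the teacher on tokens indexed by $\mathcal I$, and equals $\omega_l/2$ on $(l,\epsilon)$ for $l\notin\mathcal I$. The only nonzero rows of $G$ are $G_{(l,\epsilon)}=\epsilon\tanh(\gamma)e_l$. The point is stationary, and

$$\mathcal L=(\gamma\tanh\gamma-\log\cosh\gamma)\sum_{l\notin\mathcal I}\omega_l.$$

The two choices of $\mathcal I$ give the stated ratio. It remains to check that the second variation $\mathcal H$ of Appendix D is nonnegative.

For each $r$, the law $Q$ is invariant under flipping $\xi_r$ and exchanging the tokens $(r,\pm)$. The variance term of $\mathcal H$ therefore splits into nonnegative parts indexed by the characters of this group. For $i\in\mathcal I$ and $l\notin\mathcal I$, the part of the logit variation with character $\{i,l\}$ is

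$$x_{li}\,\epsilon\mathbf 1_{r=l}\,\xi_i+\gamma\dot W_{il}\,\epsilon\mathbf 1_{r=i}\,\xi_l,\qquad x_{li}=\tfrac12\big(\dot U_{(l,+),i}-\dot U_{(l,-),i}\big).$$

Also $\langle G,\dot U\dot W\rangle=\tanh\gamma\sum_{i,l}\omega_lx_{li}\dot W_{il}$. Hence

$$\mathcal H\ge\sum_{i,l}\Big(\omega_lx_{li}^2+\gamma^2\omega_i(1-\omega_i)\dot W_{il}^2-2\omega_l|x_{li}\dot W_{il}|\Big).$$

Each summand is nonnegative, because $\omega_i\le\frac12$ and $\omega_l\le\gamma^2\omega_i/2$. □
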